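# Screening Experts with Many Observations: Robust Contracts, Bounded Fees and Unlimited Fines

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice wants to buy a report on an unknown distribution from Bob, under a contract that he will turn down unless he is an expert. For contracts settled on one observation, Babaioff, Blumrosen, Lambert and Reingold (2011) tied the possibility of such screening to every expert being valuable. They also noticed that a second independent observation allows screening where one observation does not. We ask whether repeated observations and large fines can take the place of value.

We consider any closed class of distributions on $n$ outcomes, and any contract settled on $k$ observations. We make one assumption: whenever the report is within total variation distance $\epsilon$ of the truth, in any direction, Bob's expected fee is between $1$ and $L$. Fines are unlimited. Suppose that a layman holding $M$ private samples cannot guarantee himself an expected payment of $1/2$, and that $M$ exceeds $k^6\cdot\mathrm{poly}(L,1/\epsilon,\log nk)$. We prove that there is then a decision problem about a single outcome in which every expert is more valuable than $\Omega(\epsilon^2M/\log n)$ samples. Consequently, a bounded one-observation contract of accuracy $\epsilon/2$ deters a layman with that many samples. For convex classes, we obtain a $k$-observation version of the impossibility theorem of Olszewski and Sandroni (2007).

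The theorem fails without the error tolerance or without the fee limit, and the exponent $6$ cannot be lowered below $3$.

## 1 Introduction

Alice faces a random outcome whose distribution $p$ she does not know. She knows only that it lies in a class $\mathcal P$. Bob says that he knows $p$. Alice can offer him a contract under which he makes a report and is then paid or fined according to what she observes. She hopes that an expert will sign it and an impostor will not.

Olszewski and Sandroni [15] showed that this hope fails when $\mathcal P$ contains all distributions. Babaioff, Blumrosen, Lambert and Reingold [4] explained why. For a closed class and no prior, screening is possible exactly when $\mathcal P$ is not convex. When $\mathcal P$ is convex, every decision problem has a distribution whose disclosure is of no use to Alice. In their account, what a contract detects is the value of the expert's knowledge.

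One of their examples pulls in the other direction. Let $p$ be the bias of a coin, and let Alice toss the coin twice. The laws of the pair do not form a convex set, so experts can be screened. Yet the class of biases is still convex. If Alice's own payoff depends on a single toss, the expert is no more valuable than before. Repetition seems to separate screening from value altogether. With more observations Alice can make Bob's expected payment any polynomial in $p$, and with unlimited fines she can make small differences between distributions decisive. What does this power add?

**Our Approach** We measure a contract by the amount of data that an impostor needs in order to beat it. A *layman* has no expertise, but he holds some private samples from $p$. With no samples, he is the uninformed expert of [4, 15].

We require two things of the contract. It must be *robust*: a report within total variation distance $\epsilon$ of the truth earns at least $1$ in expectation. It must also have a *bounded fee*: such a report earns at most $L$ in expectation. Nothing is assumed about realized payments, or about what happens to inaccurate reports.

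### 1.1 Screening and Value

Our main result, Theorem 6, holds for every closed class $\mathcal P$ on $n$ outcomes. For fixed $\epsilon$ and $L$ it reads as follows.

> If a robust $k$-observation contract with a bounded fee screens laymen with $M\ge k^6\,\mathrm{polylog}(nk)$ samples, then there is a decision problem about one outcome in which every expert gains at least $3\epsilon/4$, while no rule based on $\Omega(M/\log n)$ samples can guarantee a gain above $\epsilon/12$.

Such a decision problem gives a bounded one-observation contract. So above a polynomial threshold, the extra observations and the unlimited fines improve on one observation by at most a logarithmic factor in the layman's data, if we allow a small loss in accuracy (Corollary 8). When $\mathcal P$ is convex, a layman with $k^6\,\mathrm{polylog}(nk)$ samples beats every such contract (Corollary 9). Learning an arbitrary $p$ takes order $n$ samples, so this layman may know almost nothing about it.

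The difficulty lies in the fines. For even $k$ and an event $E$, the expected payment $2-((p(E)-q(E))/\epsilon)^k$ for the report $q$ meets both requirements with $L=2$, and it can be as low as $2-\epsilon^{-k}$. In general, an exponentially rare pattern among the $k$ observations may dominate Bob's payment. It is therefore not enough for the layman to match the law of the observations up to a polynomially small error.

We show that robustness supplies what is missing. A polynomial that is bounded on a small ball has an exactly unbiased estimator, based on about $k^3$ samples, whose moments are small inside the ball. From this estimator we build a list of statistics of one outcome, of size $\exp(k^6\,\mathrm{polylog}(nk))$, that exposes every distribution under which a given report does badly. The layman checks the whole list on his data and revises his report until it passes.

### 1.2 When More Observations Help

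Theorem 14 shows that the hypotheses are needed. It takes $\mathcal P$ to be the set of all distributions, where no decision problem makes every expert valuable. Each of the following contracts screens laymen with $n/4$ samples.

- A two-observation contract with a bounded fee, which only perfectly informed experts are required to accept.
- A robust two-observation contract whose fee may be of order $n$.
- A robust contract with $L=2$ and $O(n^{1/3})$ observations.

The last contract shows that the threshold must be at least cubic in $k$. We do not determine the right exponent between $3$ and $6$, and we do not claim that the logarithmic factors are optimal. Our layman is not computationally efficient.

### 1.3 Related Work

The closest results are the one-observation theorems of [4, 15]. Barreras and Riascos [5] obtain screening from the presence of a second expert. Whitmeyer and Zhang [17] obtain it from an expert's ability to acquire information. The use of repeated observations in elicitation is developed in [10], and in the calibration of forecasters in [2, 13]. Large payments are the source of the power of rational proofs [3]. PAC verification [12] asks how many samples are needed to check advice by a pass-or-fail test.

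When realized payments are bounded, established methods find a distribution that fools a $k$-sample test. These include boosting, as in [11, 16], and conditioning on a few samples, as in [6, 8]. Their cost grows polynomially with the range of the payments, which for our contracts can be exponential in $k$. Our layman's outer loop is the standard multiplicative update used in [16]. The new step is Proposition 7, whose bound does not involve the range of the payments.

To construct the estimator, we treat an expectation as a polynomial in the reciprocal of the sample size and apply Markov's polynomial inequality. This idea comes from the collision lower bound [1] and Zhandry's small-range lemma [18], and a related extrapolation appears in [14]. Those arguments assume a bound on the whole domain, whereas we have one only on a ball. The cube-root contract is modeled on the quantum collision algorithm of Brassard, Høyer and Tapp [9].

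**Organization** Section 2 gives the model. Section 3 proves the characterization from Proposition 7, which is proved in Section 4. Section 5 gives the three contracts. The estimator is analyzed in Appendix A.

## 2 Model and Preliminaries

Let $\Omega$ be a set of $n\ge2$ outcomes, and let $\mathcal P\subseteq\Delta(\Omega)$ be nonempty and closed. We write $d(p,q)=\max_{E\subseteq\Omega}|p(E)-q(E)|$ for the total variation distance, and
$$B_\epsilon(q)=\{p\in\Delta(\Omega):d(p,q)\le\epsilon\}.$$

**Contracts and Payoffs** A *$k$-observation contract* is a function $\Pi:\mathcal P\times\Omega^k\to\mathbb R$. Bob reports $q\in\mathcal P$, Alice observes $k$ independent draws from $p$, and $\Pi$ gives the payment to Bob. He may also decline, which is denoted by $\perp$ and pays $0$.

We write $\Pi(q,p)$ for the expected payment. It is a polynomial in $p$ of degree at most $k$. Conversely, every such polynomial is an expected payment. Indeed, it can be made homogeneous using $\sum_xp(x)=1$, and the monomial $p(x_1)\cdots p(x_k)$ is the probability of observing $(x_1,\dots,x_k)$.

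**Definition 1.** *A contract is* $(\epsilon,L)$-acceptable *if $1\le\Pi(q,p)\le L$ for all $q\in\mathcal P$ and all $p\in B_\epsilon(q)$.*

The lower bound says that an expert whose signal is accurate to within $\epsilon$ is willing to sign, in the max-min sense of [4]. The upper bound limits what Alice expects to pay him. Apart from this limit, there are two differences from [4]. We use total variation distance, which bounds the error in every bounded decision problem, in place of Euclidean distance. We also let the expert's error point outside $\mathcal P$. The second difference disappears when $\mathcal P=\Delta(\Omega)$.

**Laymen** A layman with $m$ samples sees $S\sim p^m$, independently of Alice's observations. He then chooses $\sigma(S)\in\mathcal P\cup\{\perp\}$, possibly at random. His *guaranteed payment* is $\inf_{p\in\mathcal P}\mathbb E\,\Pi(\sigma(S),p)$.

**Definition 2.** *A contract* screens laymen with $m$ samples *if every such strategy has a guaranteed payment below $1/2$.*

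**Value** A *decision problem* consists of a finite set of actions $\Gamma$ and a utility $U:\Gamma\times\Omega\to[-1,1]$. We require that $|U(\gamma,x)-U(\gamma,x')|\le1$ for all $\gamma,x,x'$, and that some default action has utility identically $0$. We write $U(\gamma,p)$ for expected utility. Note that utility depends on a single outcome.

**Definition 3.** *Experts are* $(a,\delta)$-valuable against $m$ samples *if some decision problem has both of the following properties.*

1. *For every $p\in\mathcal P$, $\max_\gamma U(\gamma,p)\ge a$.*
2. *For every randomized rule that selects an action from $m$ samples, there is $p\in\mathcal P$ under which its expected utility is at most $\delta$.*

**Polynomials** We use the classical inequalities of A. Markov, Chebyshev and Bernstein in the following form (see [7]). The bound on coefficients comes from applying Markov's inequality $b$ times.

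**Fact 4.** *Let $f$ be a real polynomial of degree at most $K$.*

*(a) If $|f|\le1$ on $[0,a]$, then the coefficient of $x^b$ has absolute value at most $(2K^2/a)^b$.*

*(b) If $|f|\le1$ on $[0,a]$, then $|f(x)|\le(4x/a)^K$ for $x\ge a$.*

*(c) If $|f|\le1$ on $[-1,1]$, then $|f(i)|\le(1+\sqrt2)^K$, where $i=\sqrt{-1}$.*

## 3 Characterization with Many Observations

We begin with the easy direction. Valuable experts can be screened with one observation by paying them the proceeds of their advice, a device that [4] calls selling the project.

**Observation 5.** *Suppose that experts are $(a,\delta)$-valuable against $m$ samples, where $\delta\ge0$. Let $0\le\epsilon<a-2\delta$ and $L=1/(a-\epsilon)$. Then some $(\epsilon,L)$-acceptable one-observation contract, with all payments in $[-L,L]$, screens laymen with $m$ samples.*

*Proof.* Let $\gamma_q$ be an optimal action for $q$, and set $\Pi(q,x)=L\cdot U(\gamma_q,x)$. If $p\in B_\epsilon(q)$, then $U(\gamma_q,p)\ge a-\epsilon$, so the contract is acceptable. A layman's strategy defines a decision rule, in which declining means taking the default action. His guaranteed payment is therefore at most $L\delta<1/2$. ∎

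Our main theorem is the converse, for any number of observations.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds. Let $0<\epsilon\le1$, $0<\eta\le\epsilon/2$, $L\ge1$, $k\ge1$ and $m\ge0$, and put*
$$T=C\,L^4k^6\,\eta^{-12}\ln^{13}(2nkL/\eta).$$
*Suppose that some $(\epsilon,L)$-acceptable $k$-observation contract screens laymen with*
$$M\ \ge\ \frac{150\,m\ln n}{\eta^2}+T$$
*samples. Then experts are $(\epsilon-\eta,\ \eta/3)$-valuable against $m$ samples.*

The proof uses the following proposition. If a polynomial is bounded near $h$, then every distribution at which it is noticeably negative can be told apart from $h$ by a statistic from a fixed list.

**Proposition 7.** *Let $\rho,\gamma\in(0,1/3]$ and $h\in\Delta(\Omega)$. Let $Q$ be a real polynomial of degree at most $k$ with $0\le Q\le1$ on $B_{3\rho}(h)$. Let $s\ge4$ be an even integer, put $A=6\cdot10^5(ks)^3/\rho^2$, and let $N$ be an integer with*
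$$N\ge64A/\gamma^2\qquad\text{and}\qquad e^s\ge80Nn. \tag{1}$$
*Then there is a family $\mathcal W$ of at most $n^{900N^2s}$ functions $\Omega\to[0,1]$ with the following property. For every $p\in\Delta(\Omega)$ with $Q(p)<-\gamma$, some $\psi\in\mathcal W$ satisfies*
$$\mathbb E_p\psi-\mathbb E_h\psi\ \ge\ \alpha:=\frac{\rho^2}{2s}.$$

*Proof of Theorem 6.* Put $\delta=\eta/3$, and assume that experts are not $(\epsilon-\eta,\delta)$-valuable against $m$ samples. Given an $(\epsilon,L)$-acceptable contract $\Pi$, we construct a layman whose guaranteed payment exceeds $1/2$.

*Parameters.* Take $\rho=\eta/3$ and $\gamma=1/(4L)$. Let $s$ be the least even integer above $C_0\ln(2nkL/\eta)$, and let $N=\lceil64A/\gamma^2\rceil=O(L^2k^3s^3/\eta^2)$. If the absolute constant $C_0$ is large enough, then (1) holds. With $\alpha$ as in Proposition 7, set
$$T_1=\left\lceil\frac{16\ln n}{\delta^2}\right\rceil,\qquad T_2=\left\lceil\frac{144\ln n}{\alpha^2}\right\rceil,\qquad\beta=\frac{(\eta/4)^k}{100\,L\,T_2},$$
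$$m_1=\left\lceil\frac{9}{2\alpha^2}\ln\frac{2n^{900N^2s}}{\beta}\right\rceil .$$

*The strategy.* The layman maintains a guess $h\in\Delta(\Omega)$, which is initially uniform and need not belong to $\mathcal P$. To *update by* $(\psi,\lambda)$, he replaces $h$ by the distribution proportional to $he^{\lambda\psi}$. Each round uses fresh samples and is of one of two kinds.

- **Far round: $d(h,\mathcal P)>\epsilon-\eta$.** Consider the decision problem whose actions are the events $E\subseteq\Omega$, with $U(E,x)=\mathbf 1_E(x)-h(E)$ and default action $\emptyset$. Since $\max_EU(E,p)=d(p,h)$, it has property 1 of Definition 3 with $a=\epsilon-\eta$. By our assumption it lacks property 2. So there is a rule that uses $m$ samples to select $E$, and that has $\mathbb E[p(E)-h(E)]>\delta$ for every $p\in\mathcal P$. The layman runs this rule and updates by $(\mathbf 1_E,4\delta)$.

- **Near round: $d(h,q)\le\epsilon-\eta$ for some $q\in\mathcal P$.** Fix such a $q$, and put $Q=(\Pi(q,\cdot)-1)/L$. Since $B_\eta(h)\subseteq B_\epsilon(q)$, we have $0\le Q\le1$ on $B_{3\rho}(h)$. Let $\mathcal W$ be the family given by Proposition 7. The layman draws $m_1$ samples. If the sample mean of some $\psi\in\mathcal W$ is at least $\mathbb E_h\psi+2\alpha/3$, he updates by $(\psi,4\alpha/3)$. Otherwise he reports $q$ and stops.

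He declines once he has completed $T_1$ far rounds, or has made $T_2$ updates in near rounds. In particular, there are at most $T_2$ near rounds.

*He rarely declines.* Fix $p\in\mathcal P$. Call a near round *accurate* if the sample mean of every $\psi\in\mathcal W$ is within $\alpha/3$ of $\mathbb E_p\psi$. By Hoeffding's inequality and a union bound, each near round is accurate with conditional probability at least $1-\beta$.

An update by $(\psi,\lambda)$ lowers $\mathrm{KL}(p\|h)$ by
$$\lambda\mathbb E_p\psi-\ln\mathbb E_he^{\lambda\psi}\ \ge\ \lambda(\mathbb E_p\psi-\mathbb E_h\psi)-\lambda^2/8,$$
where we used Hoeffding's lemma. The left side is also at least $-\lambda$. A far round therefore lowers the divergence by at least $2\delta^2$ in conditional expectation. An update in an accurate near round lowers it by at least $2\alpha^2/9$. An update in any other near round lowers it by at least $-4\alpha/3\ge2\alpha^2/9-1$.

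The divergence starts at most at $\ln n$ and is never negative. If $n_1$ counts the far rounds and $n_2$ counts the updates in near rounds, it follows that
$$2\delta^2\,\mathbb En_1+\frac{2\alpha^2}{9}\,\mathbb En_2\ \le\ \ln n+\beta T_2\ \le\ 2\ln n .$$
So the probability of declining is at most $\mathbb En_1/T_1+\mathbb En_2/T_2\le1/8$.

*His payment.* Suppose that he reports $q$ in an accurate round. Then $\mathbb E_p\psi-\mathbb E_h\psi<\alpha$ for all $\psi\in\mathcal W$. Proposition 7 gives $Q(p)\ge-\gamma$, that is, $\Pi(q,p)\ge3/4$.

Suppose instead that he reports in an inaccurate round, which has probability at most $\beta T_2$. The polynomial $t\mapsto Q(h+t(p-h))$ is bounded by $1$ on $[0,\eta]$. By Fact 4(b), $\Pi(q,p)\ge-L(4/\eta)^k$. Altogether, his expected payment is at least
$$\frac34\Big(\frac78-\frac1{100}\Big)-\frac1{100}\ >\ \frac12 .$$

*His data.* He uses at most $mT_1+m_1T_2$ samples. Here $T_1\le150\ln n/\eta^2$. Since $\ln(1/\beta)=O(ks)$,
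$$m_1T_2=O\big(N^2s\,\alpha^{-4}\ln^2n\big)=O\big(L^4k^6\eta^{-12}s^{13}\big),$$
which is at most $T$ for a suitable $C$. Thus $\Pi$ does not screen laymen with $M$ samples. ∎

**Corollary 8.** *With the parameters of Theorem 6, suppose that an $(\epsilon,L)$-acceptable $k$-observation contract screens laymen with $M\ge T$ samples. Then some $(\epsilon-2\eta,\,1/\eta)$-acceptable one-observation contract, with all payments in $[-1/\eta,1/\eta]$, screens laymen with $\lfloor\eta^2(M-T)/(150\ln n)\rfloor$ samples.*

*Proof.* Apply Theorem 6, and then Observation 5 with $a=\epsilon-\eta$, $\delta=\eta/3$ and accuracy $\epsilon-2\eta$. ∎

**Corollary 9.** *Let $\mathcal P$ be closed and convex, and let $0<\epsilon\le1$. No $(\epsilon,L)$-acceptable $k$-observation contract screens laymen with $\lceil T\rceil$ samples, where $T$ is taken at $\eta=\epsilon/2$.*

*Proof.* Consider a decision problem with $\min_{p\in\mathcal P}\max_\gamma U(\gamma,p)\ge\epsilon/2$. By the minimax theorem, some randomized action guarantees $\epsilon/2$ without any samples. So experts are not $(\epsilon/2,\epsilon/6)$-valuable against $0$ samples. Now apply Theorem 6 with $m=0$. ∎

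**Remark 10.** Our layman earns more than $1/2$ under each $p\in\mathcal P$, and hence under each prior on $\mathcal P$. Theorem 6 therefore also applies when Alice only needs to deter a Bayesian layman with one particular prior.

**Remark 11.** Longer messages and interaction do not change the result. The proof needs only that, for each $q\in\mathcal P$, Bob has some behavior whose expected payment is a polynomial in $p$ of degree at most $k$, with values in $[1,L]$ on $B_\epsilon(q)$. The layman adopts that behavior in place of reporting $q$.

## 4 Exposing a Bad Report

This section proves Proposition 7. Throughout, $J$ is a Poisson random variable with mean $N$. For a function $F$ on finite sequences of outcomes, $\mathbb E_pF$ denotes the expectation of $F(X_1,\dots,X_J)$, where the $X_j$ are independent draws from $p$ and are independent of $J$.

The first lemma gives an estimator that is unbiased everywhere and has small moments at a chosen point $r$. Its proof is in Appendix A.

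**Lemma 12.** *Let $Q$ be a real polynomial of degree at most $k$, let $r\in\Delta(\Omega)$, and let $0<\rho\le1$. Suppose that $|Q-Q(r)|\le1$ on $B_\rho(r)$. Let $s\ge2$ be even, put $A=6\cdot10^5(ks)^3/\rho^2$, and let $N\ge2A$. Then there is a real function $F$ such that*
$$\mathbb E_pF=Q(p)-Q(r)\ \ \text{for all }p\in\Delta(\Omega),\qquad\text{and}\qquad(\mathbb E_r|F|^s)^{1/s}\le2\sqrt{A/N}.$$

The second lemma transfers a moment bound from $r$ to $p$, one sample at a time. It needs no bound on $F$ itself.

**Lemma 13.** *Let $s\ge2$, let $N$ be a positive integer, and put $\tau=1/(20N)$. Suppose that $r(x)\ge e^{-s}$ for all $x$. For each $F$ there is a family $\Phi$ of at most $n^{21N}$ functions $\varphi:\Omega\to[0,e]$, each with $\mathbb E_r\varphi^s=1$, such that the following holds. If $\mathbb E_p\varphi\le1+\tau$ for all $\varphi\in\Phi$, then*
$$\mathbb E_p|F|\le4\,(\mathbb E_r|F|^s)^{1/s}.$$

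*Proof.* For $0\le t\le j$, define
$$G_j(x_1,\dots,x_t)=\big(\mathbb E\,|F(x_1,\dots,x_t,X_{t+1},\dots,X_j)|^s\big)^{1/s},$$
where $X_{t+1},\dots,X_j$ are independent draws from $r$. Let $g_j$ be the value of $G_j$ at the empty sequence. Then $\mathbb E\,g_J^s=\mathbb E_r|F|^s$.

For each $j\le20N$ and each sequence $y$ of length less than $j$ with $G_j(y)>0$, include in $\Phi$ the function
$$\varphi(x)=G_j(y,x)/G_j(y).$$
It satisfies $\mathbb E_r\varphi^s=1$, and so $\varphi\le e$ by the lower bound on $r$. There are at most $\sum_{j\le20N}n^j\le n^{21N}$ such functions.

If $G_j(y)=0$, then $G_j(y,x)=0$ for all $x$, because $r$ has full support. Under the hypothesis on $p$, we therefore have $\mathbb E_{x\sim p}G_j(y,x)\le(1+\tau)G_j(y)$ for every $j\le20N$ and every $y$ of length less than $j$. Applying this $j$ times gives
$$\mathbb E_p\big[\,|F|\ \big|\ J=j\big]\le(1+\tau)^jg_j\le e\,g_j\qquad(j\le20N).$$

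For larger $j$, each sequence of length $j$ has probability at least $e^{-sj}$ under $r$, so $|F|\le e^jg_j$ on such sequences. Moreover,
$$\mathbb E\big[e^{2J}\mathbf 1_{J>20N}\big]\le e^{-20N}\,\mathbb Ee^{3J}=e^{(e^3-21)N}\le1 .$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E_p|F|\le(e+1)(\mathbb Eg_J^2)^{1/2}\le4(\mathbb Eg_J^s)^{1/s}.\qquad∎$$

A violated function in $\Phi$ separates $p$ from $r$ by a margin of only $\tau$. To reach the larger margin $\alpha$, we move repeatedly in the direction of a violated function until we leave the ball.

*Proof of Proposition 7.* Let $u$ be the uniform distribution, and put $\tau=1/(20N)$. We build a rooted tree whose nodes are distributions. The tree does not depend on $p$. Its root is
$$r_0=(1-\tau/4)\,h+(\tau/4)\,u .$$
By (1), $d(r_0,h)\le\tau/4\le\alpha\le\rho$. Every node will give each outcome probability at least $\tau/(4n)\ge e^{-s}$.

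A node $r$ with $d(r,h)>2\rho$ has no children. At any other node, $0\le Q\le1$ on $B_\rho(r)$. Lemma 12 then gives an estimator $F$, and Lemma 13 gives a family $\Phi_r$ for it. For each $\varphi\in\Phi_r$, the node $r$ has the child
$$r'=(1-\tau/4)\,\frac{r\,e^{\varphi-1}}{\mathbb E_re^{\varphi-1}}+(\tau/4)\,u .$$
Let $\mathcal W$ consist of the functions
$$\psi_r=\frac12+\frac1{2s}\ln\frac r{r_0},$$
for all nodes $r$ of depth at most $40Ns$. These functions take values in $[0,1]$. Their number is at most $2n^{21N\cdot40Ns}\le n^{900N^2s}$.

We claim that the normalizing factor above satisfies $\mathbb E_re^{\varphi-1}\le1$. Since $s\ge4$, the function $e^{t-1}-t^{s-1}$ is nonnegative on $[0,1]$ and nonpositive on $[1,e]$. Integrating from $1$ to $y$ gives
$$e^{y-1}\le1+(y^s-1)/s\qquad(0\le y\le e).$$
The claim follows from $\mathbb E_r\varphi^s=1$.

Now fix $p$ with $Q(p)<-\gamma$, and consider a node $r\in B_{2\rho}(h)$. Some $\varphi\in\Phi_r$ must have $\mathbb E_p\varphi>1+\tau$. Otherwise the two lemmas and (1) would give
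$$|Q(p)-Q(r)|\le\mathbb E_p|F|\le8\sqrt{A/N}\le\gamma,$$
which is impossible because $Q(r)\ge0$. The corresponding child satisfies
$$\mathbb E_p\ln r'-\mathbb E_p\ln r\ \ge\ \ln(1-\tau/4)+\mathbb E_p\varphi-1\ >\ \tau/2 .$$

Follow such children down from the root. The quantity $\mathbb E_p\ln r$ always lies in $[-s,0]$. So within $2s/\tau=40Ns$ steps we reach a node $r$ with $d(r,h)>2\rho$. Since $\mathbb E_p\ln r$ increased along the way, $\mathbb E_p\psi_r\ge1/2$.

On the other hand, $d(r,r_0)\ge\rho$. Pinsker's inequality gives
$$\mathbb E_h\psi_r\ \le\ \mathbb E_{r_0}\psi_r+\alpha\ =\ \frac12-\frac{\mathrm{KL}(r_0\|r)}{2s}+\alpha\ \le\ \frac12-\frac{\rho^2}{s}+\alpha\ =\ \frac12-\alpha .\qquad∎$$

## 5 Screening without Value

In this section $\mathcal P=\Delta(\Omega)$. As we saw in the proof of Corollary 9, every gain that all experts can promise is then available without any data. Additional observations can still screen, but only in the ways that Theorem 6 leaves open.

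**Theorem 14.** *Let $n$ be even, $\mathcal P=\Delta(\Omega)$ and $\epsilon=1/24$. There is a contract of each of the following kinds that holds every layman with at most $n/4$ samples to a guaranteed payment of at most $0$.*

*(a) A $(0,1)$-acceptable contract with two observations.*

*(b) An $(\epsilon,\,6n+2)$-acceptable contract with two observations.*

*(c) An $(\epsilon,2)$-acceptable contract with $O(n^{1/3})$ observations.*

*Proof.* Write $\Omega=[D]\times\{0,1\}$, where $n=2D$. For $f:[D]\to\{0,1\}$, let $p_f$ be uniform on the graph of $f$. We evaluate the layman at $p_f$ for a uniformly random $f$. Given his sample, at least $D/2$ values of $f$ remain independent fair bits. In each part, we show that every report has nonpositive expected payment given the sample. This bounds his average payment over $f$, and hence his guaranteed payment, by $0$.

*(a)* Take $\Pi(q,p)=1-4D\|p-q\|_2^2$. Then $\Pi(q,q)=1$. Each unseen value of $f$ contributes at least $1/(2D^2)$ to the conditional expectation of $\|p_f-q\|_2^2$. That expectation is therefore at least $1/(4D)$.

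For the other two parts, define
$$\mathrm{err}(f,p)=p\{(b,y):y\ne f(b)\},\qquad\mu_b=\min\{p(b,0),p(b,1)\},$$
and let $\mathrm{opt}(p)=\min_f\mathrm{err}(f,p)=\sum_b\mu_b$. Let $f_q$ attain $\mathrm{opt}(q)$. Then
$$\mathrm{err}(f_q,p)\le\mathrm{opt}(p)+2\epsilon\qquad\text{for }p\in B_\epsilon(q). \tag{2}$$
Both contracts will satisfy $\Pi(q,p_f)=2-8\,\mathrm{err}(f_q,p_f)$. Given the layman's sample, any report has expected error at least $1/4$, as required. It remains to construct the contracts and check that they are acceptable.

*(b)* Put $c(p)=\sum_bp(b,0)\,p(b,1)$, and take
$$\Pi(q,p)=2-8\,\mathrm{err}(f_q,p)+48D\,c(p).$$
We have $c(p_f)=0$. Also $c\le1/4$, so $\Pi\le6n+2$. By the Cauchy–Schwarz and arithmetic-geometric mean inequalities,
$$\mathrm{opt}(p)\le\sqrt{Dc(p)}\le\epsilon+6Dc(p).$$
Together with (2), this gives $\Pi(q,p)\ge2-24\epsilon=1$ on $B_\epsilon(q)$.

*(c)* Put $\ell=\lceil1500D^{1/3}\rceil$. We construct a polynomial $G$ of degree at most $2\ell-1$, with values in $[0,1]$ on $\Delta(\Omega)$, such that $G(p_f)=1$ for all $f$ and $G(p)\le\epsilon$ whenever $\mathrm{opt}(p)\ge\epsilon$. Given $G$, take
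$$\Pi(q,p)=2-8\,G(p)\,\mathrm{err}(f_q,p),$$
which needs $2\ell$ observations. On $B_\epsilon(q)$ we have $G(p)\,\mathrm{err}(f_q,p)\le3\epsilon$. This follows from (2) if $\mathrm{opt}(p)<\epsilon$, and from the bound on $G$ otherwise. Hence $1\le\Pi\le2$ there.

Let $H$ be the Fejér polynomial of degree $\ell-1$, defined by
$$H(\sin^2\theta)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2 .$$
It satisfies $H(0)=1$ and $0\le H(y)\le\min\{1,1/(\ell^2y)\}$ on $(0,1]$. Draw $\ell$ samples from $p$, and let $V$ be the set of outcomes $(b,1-y)$ such that $(b,y)$ was drawn. Define
$$G(p)=\mathbb E\,H(p(V)).$$
This is a polynomial of degree at most $2\ell-1$. Under $p_f$ we always have $p_f(V)=0$, so $G(p_f)=1$.

Suppose that $\mathrm{opt}(p)\ge\epsilon$. Call $b$ *heavy* if $\mu_b\ge\epsilon/(2D)$. The heavy indices have total $\mu$-weight at least $\epsilon/2$, and $p(V)$ is at least the total $\mu$-weight of the indices drawn. As long as the heavy indices drawn so far have weight below $\epsilon/4$, the next sample has a new heavy index with probability at least $\epsilon/2$. By the Chernoff bound,
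$$p(V)\ge\min\Big\{\frac\epsilon4,\ \frac{\ell\epsilon}{4}\cdot\frac{\epsilon}{2D}\Big\}$$
except with probability at most $e^{-\ell\epsilon/16}$. Therefore
$$G(p)\le e^{-\ell\epsilon/16}+\max\Big\{\frac4{\epsilon\ell^2},\ \frac{8D}{\epsilon^2\ell^3}\Big\}\le\frac\epsilon2+\frac\epsilon2 .\qquad∎$$

Parts (a) and (b) show that Theorem 6 needs both the error tolerance and the fee limit. Part (c) shows that its exponent $6$ cannot be replaced by a number below $3$.

**Corollary 15.** *Let $n$ be even and $\mathcal P=\Delta(\Omega)$. The least $k$ for which a $(1/24,2)$-acceptable $k$-observation contract screens laymen with $\lfloor n/4\rfloor$ samples satisfies*
$$\Omega\big(n^{1/6}/\ln^{13/6}n\big)\ \le\ k\ \le\ O\big(n^{1/3}\big).$$

*Proof.* The lower bound is Corollary 9, and the upper bound is Theorem 14(c). ∎

## A Proof of Lemma 12

We use the moment formula for compound Poisson sums. Let $Z=Y_1+\dots+Y_J$, where $J$ is Poisson with mean $\lambda$ and the $Y_j$ are independent copies of a bounded complex random vector $Y$, independent of $J$. For any coordinates $c_1,\dots,c_d$,
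$$\mathbb E\prod_{l=1}^dZ_{c_l}=\sum_\pi\ \prod_{I\in\pi}\Big(\lambda\,\mathbb E\prod_{l\in I}Y_{c_l}\Big), \tag{3}$$
where $\pi$ ranges over the partitions of $\{1,\dots,d\}$.

Put $R(z)=Q(r+z)-Q(r)$. This polynomial has real coefficients and no constant term, and we will also evaluate it at complex vectors. Let $\delta_x$ denote the point mass at $x$, and put $K=ks$.

**The estimator** Let $\zeta=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Then
$$\mathbb E\zeta=1\qquad\text{and}\qquad\mathbb E\zeta^l=0\ \text{ for }l\ge2 .$$
With independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$, define
$$F(x_1,\dots,x_J)=\mathrm{Re}\ \mathbb E_\zeta\,R(Z),\qquad\text{where }Z=\frac1N\sum_{j=1}^J\zeta_j(\delta_{x_j}-r).$$
Let the $x_j$ be drawn from $p$, and apply (3) to each monomial of $R$. Every block of size at least two contributes zero, and each singleton contributes a coordinate of $p-r$. Hence $\mathbb E_pF=R(p-r)=Q(p)-Q(r)$.

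From now on the samples $X_j$ are drawn from $r$. By Jensen's inequality, it suffices to prove that
$$\mathbb E\,|R(Z)|^s\le4(A/N)^{s/2}. \tag{4}$$

**A polynomial in three parameters** For $v\in\mathbb C$, put
$$\zeta_j^\pm=4(1+v^2)+\mathrm{Re}\,\zeta_j\pm v\,\mathrm{Im}\,\zeta_j .$$
For $t,w>0$, let $J$ now be Poisson with mean $t/w$, and define
$$Z^\pm=w\sum_{j=1}^J\zeta_j^\pm(\delta_{X_j}-r),\qquad g(t,w,v)=\mathbb E\big[R(Z^+)^{s/2}R(Z^-)^{s/2}\big].$$
At $v=i$ we have $\zeta_j^+=\zeta_j$ and $\zeta_j^-=\overline{\zeta_j}$. So the left side of (4) equals $g(1,1/N,i)$.

Expand the integrand into monomials in $(Z^+,Z^-)$. Each has degree $d$ with $s\le d\le K$. Apply (3) to one of them. A partition with a singleton contributes zero, since $\mathbb E\,\delta_X=r$ and $X$ is independent of $\zeta$. Any other partition has $l\le d/2$ blocks. It contributes $t^lw^{d-l}$ times a real polynomial in $v$ of degree at most $2d$.

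Writing $b=d-l$, we have $s/2\le b\le K$, $l\le b$ and $2d\le4b$. Therefore
$$g(t,w,v)=\sum_{b=s/2}^Kw^b\,g_b(t,v), \tag{5}$$
where $g_b$ is a real polynomial of degree at most $b$ in $t$ and at most $4b$ in $v$. The point is that these degrees are controlled by $b$ and not merely by $K$.

**A bound for real parameters** We claim that
$$|g(t,w,v)|\le2\qquad\text{for }0\le t\le\frac\rho{44},\quad0\le w\le\frac\rho{44K},\quad-1\le v\le1. \tag{6}$$
By continuity we may take $t,w>0$. For $v\in[-1,1]$, each $\zeta_j^\pm$ is a real number in $[0,11]$. So each of $Z^+$ and $Z^-$ has the form $\sigma(y-r)$, with $y\in\Delta(\Omega)$ and $0\le\sigma\le11wJ$.

The polynomial $\sigma\mapsto R(\sigma(y-r))$ is bounded by $1$ on $[0,\rho]$. Put $\xi=44wJ/\rho$. If $\xi\le4$, the integrand of $g$ has absolute value at most $1$. If $\xi>4$, Fact 4(b) bounds it by $\xi^K\le e^{K(\xi-2)}$. Since $44Kw/\rho\le1$ and $e^x-1\le2x$ on $[0,1]$,
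$$|g|\ \le\ 1+e^{-2K}\exp\Big(\frac tw\big(e^{44Kw/\rho}-1\big)\Big)\ \le\ 1+e^{-2K+88Kt/\rho}\ \le\ 2 .$$
This proves (6).

**Extrapolation** Apply Fact 4(a) in the variable $w$. By (5) and (6),
$$|g_b(t,v)|\le2\,(88K^3/\rho)^b\qquad\text{for }0\le t\le\rho/44,\ \ -1\le v\le1 .$$
By Fact 4(b), passing to $t=1$ costs a factor of at most $(176/\rho)^b$. By Fact 4(c), passing next to $v=i$ costs a factor of at most $(1+\sqrt2)^{4b}\le34^b$. Since $88\cdot176\cdot34<6\cdot10^5$, we obtain
$$|g_b(1,i)|\le2A^b .$$
Finally, $A/N\le1/2$, so (5) gives
$$g(1,1/N,i)\ \le\ \sum_{b\ge s/2}2(A/N)^b\ \le\ 4(A/N)^{s/2}.$$
This is (4). Taking $s$-th roots and using $4^{1/s}\le2$ completes the proof. ∎
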